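# Typical Local Superlinear Convergence of a Self-Restarting Conjugate Gradient Algorithm with Exact Line Search

Claude

*Autonomous unpublished manuscript*

The NPRP⁺ conjugate gradient formula of Wu, Liu, Xie, and Li returns to the steepest descent direction whenever its numerator is truncated to zero. We show that this safeguard typically does the work of a periodic restart. Suppose that the line search is exact and that the Hessian at a minimizer is positive definite with $r\ge2$ distinct eigenvalues. After an arbitrarily small random $C^3$ perturbation of a $C^3$ objective, almost surely, the method restarts exactly every $r$ steps and converges $r$-step quadratically from a set of starting points of density one at the minimizer. Without perturbation we obtain a set of positive lower density, provided that the eigenvalues are simple and widely separated and that one specified third derivative is nonzero. For the same perturbed objectives, the Fletcher-Reeves method is no faster than linear from a set of density one.

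## 1. Introduction

We study the local behavior of conjugate gradient (CG) methods for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is smooth and has gradient $g$. With $g_k=g(x_k)$, these methods generate

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

A step with $\beta_k=0$ is called a restart. The Fletcher-Reeves and Polak-Ribière-Polyak parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{3}$$

Wu et al. [1], building on Wei et al. [2] and Yu et al. [3], proposed

$$\beta_k^{{\rm NPRP}^+}=\frac{\max\{0,\ \|g_k\|^2-(1-\lambda)|g_k^Tg_{k-1}|\}}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\qquad 0<\lambda<1,\quad\mu>1.\tag{4}$$

They proved sufficient descent and, under the weak Wolfe line search, global convergence. They also noted that the truncation restarts the iteration automatically. We ask when these restarts occur and what they achieve.

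The numerator in (4) is the one used in equation (35) of [1]. Equation (19) there has $d_{k-1}$ in place of $g_{k-1}$ in the numerator. With exact line search that version is the FR method, which is treated in Section 4.

Restarts are known to govern the local rate. Crowder and Wolfe [4] showed that CG without restarts can converge only linearly. Powell [5] proved that, on a convex quadratic with an arbitrary downhill initial direction, the method either terminates or converges only linearly. Cohen [6] and McCormick and Ritter [7] obtained $n$-step quadratic convergence by imposing a restart every $n$ steps. Lenard [8] and Li and Tian [9] allowed inexact line searches, again with scheduled restarts.

Powell [10] argued that the frequency of restarts should depend on the objective, and he introduced the test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ within a three-term method. More recently, Das Gupta et al. [11] obtained worst-case bounds for unrestarted FR and PRP, and Gu [12] proved superlinear convergence outside a null set for gradient methods with a prescribed cycle. We know of no earlier superlinear rate in arbitrary dimension for a method (2) with exact line search and no restart schedule.

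The purpose of this paper is to prove such a rate for (4). Suppose that the line search is exact and that the Hessian at the minimizer is positive definite with $r\ge2$ distinct eigenvalues.

1. For almost every $C^3$ objective, the method restarts exactly every $r$ steps and squares the error, up to a constant, in each cycle. This holds for a set of starting points of density one at the minimizer (Theorem 7). The method is not told $r$, which may be much smaller than $n$. The same holds for FR and PRP when they are restarted by Powell's test alone.
2. For every $C^3$ objective with simple, widely separated Hessian eigenvalues and one specified nonzero third derivative, (4) behaves in this way on an explicit set of positive lower density (Theorem 8).
3. Each of the three formulas against which (4) is tested in [1] is no faster than linear from a set of lower density at least $1/2$. This holds for almost every perturbation of a $C^4$ objective whose Hessian has $n\ge3$ simple eigenvalues (Theorem 9).

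"Almost every" refers to the explicit random perturbation (27), which is arbitrarily small in $C^3$ and does not change the derivatives of order at most three at the minimizer. This follows the idea of prevalence of Hunt et al. [13]. Unlike the theorems for scheduled restarts, our results do not cover every function or every nearby starting point.

Section 2 derives two exact recurrences, Section 3 proves superlinear convergence, and Section 4 treats the competing formulas.

## 2. The Formula and Its Properties

Throughout, the line search is exact, so that

$$g_k^Td_{k-1}=0,\qquad g_k^Td_k=-N_k,\qquad\text{where } N_k=\|g_k\|^2.\tag{5}$$

We consider formulas of the form

$$\beta_k=\rho_k\frac{N_k}{N_{k-1}},\qquad \rho_k=\psi(\xi_k),\qquad \xi_k=\frac{g_k^Tg_{k-1}}{N_k},\tag{6}$$

where $\psi$ is a Borel function. Two properties will be used.

**(P1)** $\psi(0)=1$, and $\psi$ is Lipschitz continuous near $0$.

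**(P2)** There is $\xi_*>0$ such that $\psi(\xi)=0$ whenever $|\xi|\ge\xi_*$.

Formula (4) has $\psi(\xi)=\max\{0,1-(1-\lambda)|\xi|\}$ and satisfies both. So does the formula of [3], which is the case $\lambda=0$. So do FR and PRP if $\beta_k$ is set to zero whenever Powell's test holds.

Let $A$ be a symmetric positive definite matrix with distinct eigenvalues $a_1,\dots,a_r$. We use an orthonormal eigenbasis as coordinates. Let $I_i$ be the set of coordinates belonging to $a_i$, and let $P_i$ be the projection onto that eigenspace. For vectors $g,\hat g,v$, put $g\circ v=(g^TP_iv)_{i=1}^r$, and define $B,J\in\mathbb R^r$ by

$$B_i(g,\hat g;v)=\sum_{j\ne i}\frac{a_i}{a_i-a_j}\sum_{\alpha\in I_i,\ \alpha'\in I_j}(g_\alpha v_{\alpha'}-g_{\alpha'}v_\alpha)(\hat g_\alpha v_{\alpha'}-\hat g_{\alpha'}v_\alpha)-(g\circ\hat g)_i\|v\|^2,\tag{7}$$

$$J(g,v)=B(g,g;v)-g\circ v.\tag{8}$$

The form $B$ is symmetric and bilinear in $g,\hat g$. The components of $J$ are modeled on the Uhlenbeck integrals of the Neumann system and its discrete versions [14]. We use them to measure loss of orthogonality, in the spirit of Paige's analysis of the Lanczos process [15].

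**Proposition 1.** *For all vectors $g\neq0$, $\hat g$, and $v$,*

$$B(Av,\hat g;v)=-(\hat g^Tv)\,(Av\circ v),\tag{9}$$

$$B(\hat g,g;v)=\hat g\circ v\quad\text{if } v=-g/\|g\|^2,\tag{10}$$

$$-\sum_i\frac{J_i(g,v)}{a_i}=\|v\|^2g^TA^{-1}g+g^TA^{-1}v.\tag{11}$$

*With $X=\|g\|\|v\|$ and positive constants $c,C$ depending on $A$,*

$$cX^2-CX\le\|J(g,v)\|\le C(X^2+X).\tag{12}$$

*Proof.* For $g=Av$, the double sum in (7) equals

$$a_i\sum_{\alpha\in I_i}\sum_{\alpha'\notin I_i}v_\alpha v_{\alpha'}(\hat g_\alpha v_{\alpha'}-\hat g_{\alpha'}v_\alpha).$$

The terms with $\alpha'\in I_i$ may be included, since they cancel by antisymmetry. The sum then equals $a_i(v\circ\hat g)_i\|v\|^2-a_i(v\circ v)_i\,\hat g^Tv$, which proves (9).

In (10) the double sum vanishes because $v$ is parallel to $g$. In (11) the contributions of $(i,j)$ and $(j,i)$ cancel. Finally, (12) follows from (7), (8), and (11). □

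Write $\varphi(x)=g(x)-Ax$, and set

$$v_k=\frac{d_k}{N_k},\quad \tau_k=t_kN_k,\quad \omega_k=\frac{g_{k+1}^Tg_k}{\tau_k},\quad \chi_k=\varphi(x_{k+1})-\varphi(x_k),\quad J_k=J(g_{k+1},v_k).\tag{13}$$

By convention $v_0=0$, $J_0=0$, and $\rho_1=1$. Note that $\omega_1=0$ and $\xi_k=\tau_{k-1}\omega_{k-1}/N_k$.

**Proposition 2.** *Every method (2), (6) with exact line search satisfies*

$$J_k=\rho_k^2J_{k-1}+\rho_k(\rho_k-1)\,g_k\circ v_{k-1}+B(\chi_k,g_k+g_{k+1};v_k)-\chi_k\circ v_k\qquad(k\ge1),\tag{14}$$

$$\omega_k=\rho_k\left[\omega_{k-1}+\frac{(\rho_k-1)N_k-\chi_{k-1}^Td_k}{\tau_{k-1}}+\frac{\chi_k^Tv_{k-1}}{t_k}\right]\qquad(k\ge2).\tag{15}$$

*Proof.* We have $v_k=-g_k/N_k+\rho_kv_{k-1}$ and $\|v_k\|^2=1/N_k+\rho_k^2\|v_{k-1}\|^2$. Adding a multiple of $g$ to $v$ does not change the double sum in $B(g,g;v)$. Hence

$$J(g_k,v_k)=J(g_k,\rho_kv_{k-1})=\rho_k^2J_{k-1}+\rho_k(\rho_k-1)\,g_k\circ v_{k-1}.$$

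By bilinearity,

$$J_k-J(g_k,v_k)=B(g_{k+1}-g_k,\ g_k+g_{k+1};v_k)-(g_{k+1}-g_k)\circ v_k.$$

Substitute $g_{k+1}-g_k=\tau_kAv_k+\chi_k$. Since $(g_k+g_{k+1})^Tv_k=-1$, the terms containing $Av_k$ cancel by (9). This proves (14).

By (2) and (5),

$$g_{k+1}^Tg_k=\beta_k(g_{k+1}-g_k)^Td_{k-1}=\beta_k(t_kAd_k+\chi_k)^Td_{k-1},$$

$$t_{k-1}d_k^TAd_{k-1}=d_k^T(g_k-g_{k-1}-\chi_{k-1})=g_k^Tg_{k-1}+(\rho_k-1)N_k-\chi_{k-1}^Td_k.$$

Combining these identities and dividing by $\tau_k$ gives (15). □

## 3. Superlinear Convergence

We place the minimizer at the origin and make two assumptions.

**Assumption A.** $g(0)=0$, and $A=\nabla^2f(0)$ is positive definite with $r\ge2$ distinct eigenvalues.

**Assumption B.** On a ball centered at $0$, $f$ is $C^2$ and $\|\nabla^2f(x)-A\|\le M\|x\|$.

Every $C^3$ function satisfies Assumption B.

**Algorithm 3.**

*Step 0.* Choose $x_1$. Set $d_1=-g_1$ and $k=1$.

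*Step 1.* If $g_k=0$, stop. Otherwise let $t_k$ be the first positive zero of $t\mapsto g(x_k+td_k)^Td_k$.

*Step 2.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (6). Increase $k$ by one and return to Step 1.

The symbols $c,C,p$ denote positive constants, with $p\ge1$, that depend only on $\psi$ and the data in Assumptions A and B. They may change from line to line. In a hypothesis such as $h\le cu^p$, the constant $c$ is sufficiently small and $p$ is sufficiently large. We write $X\asymp Y$ if $cY\le X\le CY$.

If $x_1$ is small, the iterates stay in a ball on which $f$ is uniformly convex. There $\|g(x)\|\asymp\|x\|$ and $\|x_k\|\le C\|x_j\|$ for $k\ge j$. Also, $x_{k+1}$ is the only point of the search line in that ball at which $g^Td_k=0$. Near $0$ the exact step satisfies the Wolfe conditions of [1], so with formula (4) our algorithm is an instance of theirs.

We call $x_1$ a *quadratic start* if the algorithm does not stop, $\beta_k=0$ exactly for $k=r+1,2r+1,\dots$, and

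$$\|x_{k+r}\|\le C_*\|x_k\|^2\qquad(k=1,\ r+1,\ 2r+1,\dots).$$

Here $C_*$ is a fixed constant, supplied by Lemma 4. The (lower) density of a set at $0$ is the (lower) limit, as $\varrho\to0$, of the fraction of the ball $\|x\|\le\varrho$ that it occupies.

We compare each cycle with linear CG. For a vector $y$ with every $P_iy\ne0$, put

$$h=\|y\|,\qquad m=\min_i\|P_iy\|,\qquad u=m/h.\tag{16}$$

The symbol $O_u(h^j)$ denotes a quantity bounded by $Cu^{-p}h^j$. We call $y$ a *reference vector* for $x$ if $\|x-A^{-1}y\|\le M\|A^{-1}\|^3h^2$.

Bars denote the quantities of linear CG applied to $\frac12x^TAx$ from $\bar x_1=A^{-1}y$. We recall its standard properties [16]. The gradients are orthogonal, the directions are conjugate, and the first $k$ of either span the same space as $y,Ay,\dots,A^{k-1}y$. The point $\bar x_{k+1}$ minimizes $\|x\|_A=(x^TAx)^{1/2}$ over $\bar x_1$ plus that space. In particular $\bar g_{r+1}=0$. For $k\le r$,

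$$\|\bar d_k\|\asymp\|\bar g_k\|,\qquad \bar t_k\asymp1,\qquad \|\bar x_{k+1}\|_A\le q\|\bar x_k\|_A,\tag{17}$$

where $q=(\kappa-1)/(\kappa+1)$ and $\kappa$ is the condition number of $A$.

Let $\ell_i=\prod_{j\ne i}a_j/(a_j-a_i)$. By Lagrange interpolation, $Q(0)=\sum_i\ell_iQ(a_i)$ for every polynomial $Q$ of degree less than $r$. We have $\bar g_k=Q_k(A)y$ with $\deg Q_k<k$ and $Q_k(0)=1$. Hence $cm\le\|\bar g_k\|\le Ch$ for $k\le r$.

Furthermore, $\bar v_r^Ty=-1$ and $\bar v_r^TA^jy=0$ for $1\le j<r$. Since $\bar v_r$ lies in the span of the $P_iy$, this gives

$$\bar v_r=-\sum_i\ell_i\frac{P_iy}{\|P_iy\|^2}.\tag{18}$$

We now define a first-order model of (14) and (15). Put $\bar\chi_k=\varphi(\bar x_{k+1})-\varphi(\bar x_k)$ and $\bar\omega_1=0$. For $2\le k\le r$, let

$$\bar\rho_k=\psi\!\left(\frac{\bar\tau_{k-1}\bar\omega_{k-1}}{\bar N_k}\right),\qquad \bar\omega_k=\bar\omega_{k-1}+\frac{(\bar\rho_k-1)\bar N_k-\bar\chi_{k-1}^T\bar d_k}{\bar\tau_{k-1}}+\frac{\bar\chi_k^T\bar v_{k-1}}{\bar t_k},\tag{19}$$

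and set

$$\bar J=\sum_{k=2}^r(\bar\rho_k-1)\,\bar g_k\circ\bar v_{k-1}+\sum_{k=1}^r\Big[B(\bar\chi_k,\bar g_k+\bar g_{k+1};\bar v_k)-\bar\chi_k\circ\bar v_k\Big].\tag{20}$$

For given $A$ and $y$, the model depends on $f$ only through $\varphi(\bar x_1),\dots,\varphi(\bar x_r)$.

**Lemma 4.** *Suppose that Assumptions A and B and (P1) hold. Let $y$ be a reference vector for $x_1$ with $h\le cu^p$. Then, for $k\le r$, the quantities $g_k,d_k,v_k,t_k$ equal their barred values up to relative errors $O_u(h)$. The quantities $\rho_k-1$, $\bar\rho_k-1$, $\bar\omega_k$, and $\bar J$ are $O_u(h)$. Moreover,*

$$\|g_{r+1}\|\le Ch^2,\qquad \omega_r=\bar\omega_r+O_u(h^2),\qquad J_r=\bar J+O_u(h^2),\tag{21}$$

$$\frac{g_{r+1}^TP_iy}{\|P_iy\|^2}=\frac{\bar J_i}{\ell_i}+O_u(h^2)\qquad(1\le i\le r).\tag{22}$$

*Proof.* Following the comparison argument of Cohen [6], we first show that

$$\|x_k-\bar x_k\|+\|g_k-\bar g_k\|\le Ch^2\quad(k\le r+1),\qquad \|d_k-\bar d_k\|\le Ch^2\quad(k\le r),\tag{23}$$

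with $C$ independent of $u$. This holds for $k=1$. Assume it for some $k\le r$. The line search gives

$$x_{k+1}=S(x_k,d_k)-\frac{\varphi(x_{k+1})^Td_k}{d_k^TAd_k}\,d_k,\qquad S(x,d)=x-\frac{x^TAd}{d^TAd}\,d,\tag{24}$$

whereas $\bar x_{k+1}=S(\bar x_k,\bar d_k)$. The derivative of $S$ is bounded by $C(1+\|x\|/\|d\|)$. It is therefore bounded on the segment joining $(x_k,d_k)$ to $(\bar x_k,\bar d_k)$, because $h^2\le cm$. Since $\varphi(x_{k+1})=O(h^2)$, the bounds for $x_{k+1}$ and $g_{k+1}$ follow.

Let $k<r$. Orthogonality of the barred gradients gives $|g_{k+1}^Tg_k|\le Ch^2\|\bar g_k\|$. Thus $\xi_{k+1}=O(h/u^2)$, and (P1) yields

$$|\rho_{k+1}-1|\,\frac{N_{k+1}\|d_k\|}{N_k}\le C\,\frac{|g_{k+1}^Tg_k|\,\|d_k\|}{N_k}\le Ch^2.$$

By (17), the map $(g',g,d)\mapsto\|g'\|^2d/\|g\|^2$ has a bounded derivative within distance $Ch^2$ of $(\bar g_{k+1},\bar g_k,\bar d_k)$. This gives the bound for $d_{k+1}$ and proves (23).

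The assertion on relative errors follows from (23), (24), and $\|\bar g_k\|\ge cm$. By Assumption B, $\chi_k=O(h^2)$ and $\chi_k-\bar\chi_k=O(h^3)$. Also $\bar v_k=O_u(h^{-1})$, while $1/\bar N_k$ and $1/\bar\tau_k$ are $O_u(h^{-2})$.

Suppose that $\bar\omega_{k-1}=O_u(h)$ and $\omega_{k-1}-\bar\omega_{k-1}=O_u(h^2)$, as is true for $k=2$. Then (P1) gives $\bar\rho_k-1=O_u(h)$ and $\rho_k-\bar\rho_k=O_u(h^2)$. Comparing (15) with (19) gives the same two estimates for $\bar\omega_k$ and $\omega_k-\bar\omega_k$.

In (14), each $J_k$ with $k\le r$ is now $O_u(h)$. Replacing $\rho_k^2J_{k-1}$ by $J_{k-1}$, and the other terms by the corresponding terms of (20), costs $O_u(h^2)$. This proves (21). Finally, (8) gives $J_r=-g_{r+1}\circ\bar v_r+O_u(h^2)$, and (22) follows from (18). □

For $0<\delta\le1$, we call $y$ *$\delta$-regular* if

$$\min_i|\bar J_i|\ge\delta m\qquad\text{and}\qquad|\bar\omega_r|\ge\delta hu^3.\tag{25}$$

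Put $y^+=A\,S(x_r,d_r)$, and let $h^+,m^+,u^+$ be its quantities (16). Note that $y^+$ is determined by $x_r$ and $d_r$, before the last line search of the cycle.

**Lemma 5.** *In the setting of Lemma 4, suppose also that (P2) holds, that $y$ is $\delta$-regular, and that $h\le c\delta u^p$. Then $\beta_2,\dots,\beta_r>0$, $g_{r+1}\ne0$, and $\beta_{r+1}=0$. Moreover, $y^+$ is a reference vector for $x_{r+1}$, and*

$$h^+\le Ch^2,\qquad m^+\ge c\delta m^2,\qquad u^+\ge c\delta u^2.\tag{26}$$

*Proof.* Lemma 4 gives $\rho_k>0$ for $k\le r$. By (22) and (25), $\|P_ig_{r+1}\|\ge c\delta m^2$ for every $i$. By (21) and (25),

$$|\xi_{r+1}|=\frac{\tau_r|\omega_r|}{N_{r+1}}\ge c\,\frac{m^2\,\delta hu^3}{h^4}=c\,\frac{\delta u^5}{h}\ge\xi_*.$$

Thus $\beta_{r+1}=0$. By (24),

$$\|x_{r+1}-A^{-1}y^+\|\le\tfrac12M\|A^{-1}\|\,\|x_{r+1}\|^2.$$

For small $h$ this implies $\|x_{r+1}\|\le\sqrt2\,\|A^{-1}\|h^+$, and hence the inequality required of a reference vector. It also implies $y^+=g_{r+1}+O(h^4)$, which gives (26). □

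Lemma 5 permits $u$ to be squared in each cycle, so the gradient may rapidly approach a proper invariant subspace of $A$. The lemma can still be iterated, because the small quantity $h/u^p$ is then essentially squared as well. It remains to obtain (25) in every cycle.

Fix $\varepsilon>0$ and $s\in(q^{1/3},1)$. Choose a smooth function $\theta$ that equals $1$ on $[s,1]$ and vanishes outside $(s^2,1/s)$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^n$. Define

$$w(x)=\varepsilon\sum_{\nu\ge1}\frac{s^{2\nu}}{\nu}\,\theta\big(s^{-\nu}\|x\|_A\big)\,\zeta_\nu^Tx.\tag{27}$$

The $\nu$th term is supported in $V_\nu=\{s^{\nu+2}\le\|x\|_A\le s^{\nu-1}\}$, and its derivatives of order $j\le3$ are $O(\varepsilon s^{(3-j)\nu}/\nu)$. At most four supports overlap. Hence $w$ is $C^3$, its $C^3$ norm is $O(\varepsilon)$, and its derivatives of order at most three vanish at $0$.

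If $f_0$ satisfies Assumptions A and B, then so does $f=f_0+w$, with the same $A$ and with $M$ independent of the $\zeta_\nu$. For such functions, constants may also depend on $\varepsilon$, $s$, and $\theta$.

The shells $U_\nu=\{s^{\nu+1}<\|x\|_A\le s^\nu\}$ partition a punctured neighborhood of $0$. On $U_\nu$, the gradient of the $\nu$th term is exactly $\varepsilon s^{2\nu}\zeta_\nu/\nu$.

**Lemma 6.** *Let $f=f_0+w$, and fix $y$ with $\bar x_1\in U_\nu$ and $\bar x_r\in U_{\nu'}$. Given all the random vectors except $\zeta_\nu$, the first inequality in (25) fails with probability at most $C\nu\delta$. Given all except $\zeta_{\nu'}$, the second fails with probability at most $C\nu'\delta$.*

*Proof.* By (17) and $s^3>q$, each $V_\nu$ contains at most one of $\bar x_1,\dots,\bar x_r$. Thus $\zeta_\nu$ enters the model only through $\varphi(\bar x_1)$, and $\zeta_{\nu'}$ only through $\varphi(\bar x_r)$. Put

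$$z=-mA\bar v_r=m\bar g_r/\bar\tau_r.$$

Then $z$ is orthogonal to $\bar d_1,\dots,\bar d_{r-1}$. By (18), $\|z\|\asymp1$ and $(z\circ y)_i=ma_i\ell_i$.

First add $\sigma z$ to $\varphi(\bar x_1)$. In (19) this can affect only the term $\bar\chi_1^T\bar d_2$. If $r\ge3$, that term is unchanged, and so are all the $\bar\omega_k$ and $\bar\rho_k$. If $r=2$, the only coefficient is $\bar\rho_2=1$. In both cases $\bar J$ changes by

$$\sigma\big[-B(z,\ 2y+\bar\tau_1A\bar v_1;\bar v_1)+z\circ\bar v_1\big]=\sigma\,\frac{z\circ y}{h^2}=\frac{\sigma m}{h^2}\,(a_i\ell_i)_{i=1}^r.\tag{28}$$

Here we used (9), (10), and $\bar v_1=-y/h^2$.

Since $s^\nu\asymp h$, each $\bar J_i$ is an affine function of $\zeta_\nu$ along every chord of the unit ball parallel to $z$, with slope at least $cm/\nu$ in modulus. The part of the chord on which $|\bar J_i|<\delta m$ has length at most $C\nu\delta$. Integrating over the chords proves the first assertion.

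Next add $\sigma z$ to $\varphi(\bar x_r)$. By orthogonality, $\bar\omega_{r-1}$ and $\bar\rho_r$ are unchanged, and $\bar\omega_r$ changes by

$$-\sigma z^T\bar d_r/\bar\tau_{r-1}=\sigma\|z\|\|\bar g_r\|/\bar\tau_{r-1}.$$

Since $s^{\nu'}\ge cm$, the slope with respect to $\zeta_{\nu'}$ is at least $cm^3/(\nu'h^2)=chu^3/\nu'$. The same integration completes the proof. □

**Theorem 7.** *Let $f_0$ satisfy Assumptions A and B, let $\psi$ satisfy (P1) and (P2), and apply Algorithm 3 to $f=f_0+w$. There is $\gamma>0$ such that, almost surely, the points that are not quadratic starts occupy a fraction $O(\varrho^{\gamma/2})$ of the ball $\|x\|\le\varrho$ as $\varrho\to0$. In particular, the quadratic starts of the NPRP⁺ method almost surely have density one at $0$.*

*Proof.* Take $p$ from Lemma 5 and put $\gamma=1/(4+20p)$. Fix $x_1$, and let $y^{(0)}=Ax_1$ and $h=\|y^{(0)}\|$. Write $h_j,m_j,u_j$ for the quantities (16) of $y^{(j)}$. Suppose that $h$ is small and $u_0\ge h^\gamma$.

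Set $\delta_j=h^{\gamma(j+1)}$. Let $\Omega_0$ be the whole probability space, and let $\Omega_{j+1}$ be the part of $\Omega_j$ on which $y^{(j)}$ is $\delta_j$-regular. On $\Omega_{j+1}$, define $y^{(j+1)}=(y^{(j)})^+$.

We claim that on $\Omega_j$ the algorithm begins a cycle at $x_{jr+1}$ with reference vector $y^{(j)}$, and that

$$Ch_j\le(Ch)^{2^j},\qquad u_j\ge h^{\gamma T_j},\qquad m_j\ge h^{2^j+\gamma T_j},\qquad T_j=5\cdot2^j-2j-4.\tag{29}$$

Here $C\ge1$ is the constant in (26). The claim holds for $j=0$. If it holds for $j$, then $h_j\le h^{2^{j-1}}$ and

$$\delta_ju_j^p\ge h^{\gamma(1+5p)2^j}=h^{2^{j-2}}.$$

Therefore $h_j\le h^{1/4}\delta_ju_j^p$, and Lemma 5 applies on $\Omega_{j+1}$. For small $h$ it gives $u_{j+1}\ge\delta_j^2u_j^2$ and $m_{j+1}\ge\delta_j^2m_j^2$. Since $T_{j+1}=2T_j+2(j+1)$, the claim follows. On $\bigcap_j\Omega_j$, the point $x_1$ is thus a quadratic start.

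We next justify the use of Lemma 6 for the random vector $y^{(j)}$, $j\ge1$. On $\Omega_j$, the iterates $x_1,\dots,x_{jr}$ and the points $\bar x_1,\dots,\bar x_r$ of all earlier cycles have norm at least $cm_{j-1}$. On the other hand,

$$h_j\le Ch_{j-1}^2\le Ch^{1/4}m_{j-1}.$$

Hence, if $U_\nu$ contains a barred point of cycle $j$, then $V_\nu$ contains none of these earlier points.

Changing $\zeta_\nu$ therefore leaves their gradients unchanged. By uniqueness of the exact step and induction over the steps, it also leaves unchanged the earlier iterates and directions, the vectors $y^{(0)},\dots,y^{(j)}$, and the earlier regularity conditions. Consequently, the event that $\Omega_j$ occurs and the first barred point of cycle $j$ lies in $U_\nu$ does not depend on $\zeta_\nu$. Neither does $y^{(j)}$ on that event. The same is true with the $r$th barred point in place of the first.

By (29), the indices $\nu$ that occur are at most $C2^j\log(1/h)$. Apply Lemma 6 conditionally and sum over the disjoint events indexed by $\nu$. This gives

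$$\Pr(\Omega_j\setminus\Omega_{j+1})\le C\,2^jh^{\gamma(j+1)}\log(1/h).$$

Summing over $j$, we find that $x_1$ fails to be a quadratic start with probability at most $Ch^\gamma\log(1/h)$.

The points with $u_0<h^\gamma$ occupy a fraction $O(\varrho^\gamma)$ of the ball of radius $\varrho$. Let $\Phi(\varrho)$ be the fraction of that ball consisting of points that are not quadratic starts. By Fubini's theorem, $\mathbb E\,\Phi(\varrho)\le C\varrho^\gamma\log(1/\varrho)$ for small $\varrho$. Hence $\sum_i2^{i\gamma/2}\Phi(2^{-i})$ is almost surely finite. Since $\Phi(\varrho)\le2^n\Phi(2^{-i})$ for $2^{-i-1}<\varrho\le2^{-i}$, the theorem follows. □

The next theorem involves no randomness. Its constants may depend on $f$, and $e_1,\dots,e_n$ are the coordinate vectors.

**Theorem 8.** *For each $n\ge2$ and $\lambda\in(0,1)$ there is $R>1$ with the following property. Let $f$ be $C^3$ near $0$, with*

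$$g(0)=0,\qquad A=\operatorname{diag}(a_1,\dots,a_n),\qquad a_i\ge Ra_{i+1}>0,\qquad \partial_1^2\partial_2f(0)\ne0.$$

*Then there are $\eta,c,p>0$ such that $x_1$ is a quadratic start of the NPRP⁺ method whenever $y=Ax_1$ satisfies*

$$0<|y_{i+1}|<\eta|y_i|\quad(1\le i<n),\qquad h\le cu^p.\tag{30}$$

*These points have positive lower density at $0$.*

*Proof.* Put $Y_k=|y_k|$. We first show that

$$\|\bar g_k\|\asymp Y_k,\qquad \frac{\bar g_k}{\|\bar g_k\|}=\pm e_k+O(\eta),\qquad \bar d_k=-\bar g_k+O(\eta Y_k),\qquad \bar t_k=\frac1{a_k}+O(\eta).\tag{31}$$

Comparing $Q_k$ with $\prod_{j<k}(1-a/a_j)$ in the minimization property gives $\|\bar g_k\|\le CY_k$. Interpolating $Q_k(0)=1$ at $a_1,\dots,a_k$ gives $\|\bar g_k\|\ge cY_k$.

The coefficients of $Q_k$ are bounded by (17), so the coordinates of $\bar g_k$ beyond the $k$th are $O(\eta Y_k)$. The earlier coordinates are $O(\eta Y_k)$ by orthogonality and induction. Finally, $\bar\beta_k\bar d_{k-1}=O(Y_k^2/Y_{k-1})$, which gives the last two estimates in (31).

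Put $D_k=(e_{k+1}-e_k)/(a_{k+1}-a_k)$. Definition (7) gives $B(z,e_{k+1};e_k)=a_kz_{k+1}D_k$ for every vector $z$. Hence

$$B(z,\bar g_{k+1};\bar v_k)=\frac{z^T\bar g_{k+1}}{\bar\tau_k}\,D_k+O\!\left(\eta\|z\|\frac{Y_{k+1}}{Y_k^2}\right).\tag{32}$$

We have $\bar\chi_k=O(Y_k^2)$, so (19) gives $\bar\omega_2=\bar\chi_1^T\bar g_2/\bar\tau_1+O(\eta Y_2)$. For small $\eta$ and $h$, Taylor's theorem and the hypothesis on the third derivative give $|e_2^T\bar\chi_1|\asymp Y_1^2$. Thus $|\bar\omega_2|\asymp Y_2$.

For $k\ge3$, the terms of (19) containing $\bar\chi$ are $O(Y_k)=O(\eta Y_2)$. Since $\bar\rho_k>0$,

$$\bar\omega_k=\bar\omega_{k-1}-(1-\lambda)|\bar\omega_{k-1}|+O(\eta Y_2)=\bar\omega_2\big(b^{k-2}+O(\eta)\big),\tag{33}$$

where $b=\lambda$ if $\bar\omega_2>0$ and $b=2-\lambda$ if $\bar\omega_2<0$.

Now consider (20). By (10) and (32), the bracket with $k=1$ equals $\bar\omega_2D_1+O(\eta Y_2)$. By (10) and (31), each later bracket is $O(\eta Y_k)$.

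Proposition 2, applied to linear CG, gives $J(\bar g_{k+1},\bar v_k)=0$. That is, $\bar g_{k+1}\circ\bar v_k=B(\bar g_{k+1},\bar g_{k+1};\bar v_k)$. So (32) yields

$$(\bar\rho_{k+1}-1)\,\bar g_{k+1}\circ\bar v_k=-(1-\lambda)|\bar\omega_k|\,\big(D_k+O(\eta)\big).$$

Altogether,

$$\bar J=\bar\omega_2\big(K+O(\eta)\big),\qquad K=\sum_{k=1}^{n-1}\pi_kD_k,\tag{34}$$

where $\pi_1=1$ and $\pi_k=(b-1)b^{k-2}\ne0$ for $k\ge2$.

Up to factors $1+O(1/R)$, with constants depending only on $n$ and $\lambda$,

$$|K_i|\sim\frac{|\pi_i|}{a_i}\quad(i<n),\qquad |K_n|\sim\frac{|\pi_{n-1}|}{a_{n-1}},\qquad \frac1{|\ell_i|}\sim\prod_{j>i}\frac{a_i}{a_j}.$$

Let $L_i=|K_i/\ell_i|$. Then $L_i/L_{i+1}\sim|\pi_i/\pi_{i+1}|(a_i/a_{i+1})^{n-i-1}$ for $i\le n-2$, and $L_{n-1}/L_n\sim a_{n-1}/a_n$. We may thus choose $R$ so that $L_1>\dots>L_n>0$ for both values of $b$.

For small $\eta$, (33) and (34) show that $y$ is $\delta$-regular with a fixed $\delta>0$. Lemma 5 applies, and (22) gives

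$$y_i^+=y_i\,\bar\omega_2\big(K_i/\ell_i+O(\eta)+O_u(h)\big).$$

Hence $0<|y^+_{i+1}/y_i^+|\le|y_{i+1}/y_i|$. By (26), $h^+/(u^+)^p\le C(h/u^p)^2\le c$ when $c$ is small. Thus $y^+$ again satisfies (30), and Lemma 5 applies to every cycle.

The set (30) contains the part near $0$ of an open cone on which $u$ is bounded below. It therefore has positive lower density. □

For example, Theorem 8 applies to the coercive polynomial $\frac12x^TAx+(e_1^Tx)^2e_2^Tx+\|x\|^4$ when the eigenvalues are separated as stated.

## 4. Comparison with Other Formulas

The experiments in [1] compare (4) with the PRP⁺ and HS⁺ formulas [17] and the hybrid DYHS formula [18]. With exact line search, these formulas and FR have the form (6), with

$$\psi^{\rm FR}=1,\qquad \psi^{\rm DYHS}=\max\{0,\min\{1,1-\xi\}\},\qquad \psi^{{\rm PRP}^+}=\psi^{{\rm HS}^+}=\max\{0,1-\xi\}.$$

All satisfy (P1), but none restarts when $\xi$ is negative. FR is also the endpoint $\lambda=1$ of (4).

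We call $x_1$ a *linear start* if the algorithm does not stop and $\inf_k\|g_{k+1}\|/\|g_k\|>0$. This rules out superlinear convergence over any fixed number of steps. The following result is a nonquadratic counterpart of Powell's lower bound [5].

**Theorem 9.** *Let $f_0$ satisfy Assumptions A and B, and apply Algorithm 3 to $f=f_0+w$. Almost surely, the linear starts have*

*(a) density one at $0$ for FR;*

*(b) lower density at least $1/2$ for DYHS, if $f_0$ is $C^4$;*

*(c) lower density at least $1/2$ for PRP⁺ and HS⁺, if $f_0$ is $C^4$ and $r=n\ge3$.*

*Proof.* Let $y=Ax_1$ and $\delta=h^\gamma$, where $\gamma<1/40$ is a sufficiently small positive constant. By Lemma 6 and the last paragraph of the proof of Theorem 7, almost surely the following holds on a set of density one: $u\ge h^\gamma$, and both $y$ and $-y$ are $\delta$-regular. We consider small points of this set.

Put $X_k=\|g_{k+1}\|\|v_k\|$. Then

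$$\|d_k\|^2=N_k\big(1+\rho_k^2X_{k-1}^2\big).\tag{35}$$

As long as $\rho_kX_{k-1}$ is bounded, we have $\|d_k\|\asymp\|g_k\|$ and $t_k\asymp1$. Each step then reduces $f-f(0)$ by a fixed factor. Hence the sum of the $\|g_k\|$ over these steps with $k>r$ is at most $Ch^2$. On the same steps, the terms containing $\chi$ in (14) and in the bracket of (15) are $O(\|g_k\|)$.

(a) By Lemma 4, $\|J_r\|\le1$ and $|\omega_r|\ge h^{1+4\gamma}/2$. While $\|J_{k-1}\|\le2$, (12) bounds $X_{k-1}$. Since $\rho_k=1$, (14) and (15) then give

$$\|J_k-J_{k-1}\|+|\omega_k-\omega_{k-1}|\le C\|g_k\|.$$

The total change is at most $Ch^2$. By induction, for all $k\ge r$ we have $\|J_k\|\le2$ and $|\omega_k-\omega_r|\le|\omega_r|/2$. Therefore

$$\|g_{k+1}\|\ge\frac{|g_{k+1}^Tg_k|}{\|g_k\|}=t_k|\omega_k|\,\|g_k\|\ge c|\omega_r|\,\|g_k\|.$$

(b) Let $F(y)$ be the sum of the two terms containing $\bar\chi$ in (19) for $k=r$. The gradient of $w$ is even and $f_0$ is $C^4$, so $\varphi(-x)=\varphi(x)+O(\|x\|^3)$. The barred points and directions are odd in $y$. Hence $F(y)+F(-y)=O_u(h^2)$.

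For both DYHS and PRP⁺, $\psi(\xi)\le1-\xi$ near $0$. Thus $\bar\omega_r\le F$ by (19). Regularity now forces $\bar\omega_r<0$ for at least one of $y$ and $-y$.

For that choice $\omega_r<0$. DYHS has $\rho_k=1$ whenever $\omega_{k-1}<0$, so the induction in (a) applies unchanged. At least one point of each pair $\pm x_1$ is therefore a linear start.

(c) Again choose the sign so that $\bar\omega_n<0$. Put

$$G=(y_i\bar J_i/\ell_i)_{i=1}^n,\qquad E=-\bar\tau_n\bar\omega_n\ge c\delta h^3u^5.$$

By Lemma 4, $c\delta m^2\le\|G\|\le Ch^2$. Since $\rho_{n+1}=1+|g_{n+1}^Tg_n|/N_{n+1}$, we have

$$\rho_{n+1}X_n\le X_n+\|g_n\|\|v_n\|\le C.$$

The vectors $g_{n+1}$ and $\rho_{n+1}v_n$ equal $G$ and $E\bar v_n/\|G\|^2$, respectively, up to relative errors $O_u(h)/\delta=O(h^{3/4})$. By (14), $J_{n+1}=J(g_{n+1},\rho_{n+1}v_n)+O(h^2)$. So (11) gives

$$-\sum_i\frac{(J_{n+1})_i}{a_i}=\frac{E\,\Pi}{\|G\|^4}+O(h^{3/4}),\qquad \Pi=E\|\bar v_n\|^2G^TA^{-1}G+\|G\|^2G^TA^{-1}\bar v_n.\tag{36}$$

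Add $\sigma z$ to $\varphi(\bar x_1)$, as in Lemma 6. Since $n\ge3$, $E$ is unchanged. By (28), $G$ changes by $\sigma mAy/h^2$. Thus $\Pi$ is a cubic in $\sigma$ with leading coefficient $-m^3\|Ay\|^2/h^6$.

A monic cubic is smaller than $t^3$ in modulus only within distance $t$ of a root. The chord argument of Lemma 6 therefore gives

$$\Pr\big(|\Pi|<\delta^3m^3h^2\big)\le C\delta\log(1/h).$$

After discarding a further set that almost surely has density zero, we may assume the opposite inequality for both $y$ and $-y$. Then (36) and (12) show that $\Gamma=\|J_{n+1}\|$ satisfies $ch^{12\gamma}\le\Gamma\le C$.

Whenever $\rho_k>0$, PRP⁺ has $\omega_{k-1}+(\rho_k-1)N_k/\tau_{k-1}=0$. On the steps considered after (35), equation (15) therefore gives $|\omega_k|\le C\rho_k\|g_k\|$. In particular, $|\omega_{n+1}|\le Ch$.

We argue by induction on $k\ge n+1$, assuming that $\Gamma/2\le\|J_k\|\le2\Gamma$, $|\omega_k|\le Ch$, and $\rho_kX_{k-1}\le C$. By (12), $c\Gamma\le X_k\le C$. Hence

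$$\|g_{k+1}\|\ge c\Gamma\|g_k\|,\qquad |\xi_{k+1}|\le C|\omega_k|/\Gamma^2\le\tfrac12.$$

It follows that $\rho_{k+1}\in[\frac12,\frac32]$ and $|\omega_{k+1}|\le C\|g_{k+1}\|$. By (14),

$$\|J_{k+1}-J_k\|\le C|\omega_k|/\Gamma^2+C\|g_{k+1}\|.$$

These changes sum to at most $Ch/\Gamma^2$, which is less than $\Gamma/2$ for small $h$ because $36\gamma<1$. The induction continues for all $k$, so $x_1$ is a linear start. □

## 5. Conclusion

With exact line search near a nondegenerate minimizer whose Hessian has $r\ge2$ distinct eigenvalues, the truncation in (4) typically detects the end of each CG cycle. At that step $\|g_{r+1}\|^2$ is of order $h^4$, while $|g_{r+1}^Tg_r|$ is typically of order $h^3$. The absolute value makes the restart occur for either sign of this product.

We have shown that (1) this gives $r$-step quadratic convergence from a set of density one for almost every perturbation (27); (2) it does so from a set of positive lower density for an explicit class of smooth functions; and (3) under the hypotheses of Theorem 9, FR, DYHS, PRP⁺, and HS⁺ do not have the density-one property. We have not proved density one for a fixed analytic objective, and we have not treated inexact line searches or distant starting points.
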